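# Technical Note—Sharp Dependence Thresholds for Stochastic Optimization with Truncated Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $l(u)+E[f(u\wedge\Xi)]$ over real vectors $u$, where $l$ is convex and increasing, $f$ is finite and convex with polynomial growth, and $\Xi$ has the matching moments. Earlier convex reformulations assume that $\Xi$ has independent components, or that it has positively dependent components and $f$ is supermodular. We allow dependence of either sign. Its strength $\theta$ bounds the speed at which the conditional law of the other components moves when a lower threshold on one component is raised. We characterize the costs for which the expected cost is convex in the expected truncated decisions for every distribution obeying such a bound, and we obtain two thresholds. If the absolute off-diagonal entries in each row of the Hessian of $f$ sum to at most $\rho\le1$ times the diagonal entry, the threshold is $\theta\rho=1$, with speed measured in the maximum norm. If the Hessian has eigenvalues in $[\mu,L]$, it is $\theta(L-\mu)=2\mu$, with speed measured in the Euclidean norm. Up to each threshold there is an exact convex reformulation, and beyond it the problem class is NP-hard. In particular, a diagonally dominant cost permits Gaussian capacities with equal variances and any correlation matrix.

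**Keywords:** stochastic optimization • dependent supply capacities • hidden convexity • computational complexity • inventory management

## 1. Introduction

This note concerns the problem

$$\inf_{u\in\mathbb R^n}\ l(u)+E[f(u\wedge\Xi)],\tag{1}$$

in which a decision $u$ is cut off, component by component, by a random vector $\Xi$. Orders limited by supplier capacities and booking limits met by random demand both have this form. Convexity of $l$ and $f$ does not make (1) convex.

For independent components, Chen et al. (2018) obtained a convex reformulation by letting each decision depend on its own random variable. Feng and Shanthikumar (2018) obtained one by taking the expected delivery as the decision, and Chen et al. (2025) and Fatkhullin et al. (2024) developed gradient methods that exploit this change of variables. Theorem 1 of Chen and Gao (2019) covers positively dependent components when $f$ is supermodular. Feng et al. (2019) independently treated a case with $l=0$. Chen and Gao showed that their transformation can fail under negative dependence, and they asked whether more general dependence admits a convex reformulation. A separate tractable case arises when $l$ and $f$ are submodular. The objective is then submodular for every $\Xi$, so the convex extensions of Bach (2019) apply on bounded boxes.

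We answer the question of Chen and Gao by replacing their two sign conditions with a comparison between the strength of the dependence and the curvature of $f$. Theorem 1 gives a matrix inequality that makes (1) convex in the expected deliveries. It is necessary for this to hold throughout a dependence class that permits small movements in every direction. Theorem 2 shows that whenever this convexity fails for a strictly convex quadratic cost, weakly coupled copies of the instance are NP-hard. Theorem 3 combines the two results to locate the boundary exactly for diagonally dominant costs and for well-conditioned costs. Section 3 applies the results to an inventory model that has both substitutes and complements.

The change of variables is that of Feng and Shanthikumar (2018). Bounding dependence through couplings of conditional laws is in the spirit of Dobrushin (1970), and reducing from maximum cut through two-state gadgets is a familiar device (see Sly 2010). We treat real decisions and finite convex $f$. Chen and Gao also prove equality of optimal values for integer decisions and for extended-valued or componentwise convex $f$, and we do not extend those statements.

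We write $\|\cdot\|$ for the Euclidean norm, $x_{-j}$ for $x$ without its $j$th component, and $f_j,f_{ij}$ for partial derivatives. The principal submatrix of $H$ indexed by $S$ is $H_{SS}$. Let $\bar\xi_j=\operatorname{ess\,sup}\Xi_j$ and $p_j(t)=\Pr(\Xi_j>t)$. "Increasing" is meant weakly and componentwise. A *smoothing* of $f$ is its convolution with a smooth, compactly supported probability density. A Hessian inequality is said to hold for a continuous $f$ if it holds everywhere for every smoothing. For twice continuously differentiable $f$, this is the usual meaning.

## 2. Transformation Technique

The following assumption is maintained throughout.

**Assumption 1.**

(A1.a) *The function $f:\mathbb R^n\to\mathbb R$ is continuous, and for some $\nu\ge1$ we have $|f(x)|\le C(1+\|x\|^\nu)$ and $E\|\Xi\|^\nu<\infty$.*

(A1.b) *The function $l:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex and increasing.*

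Let $m_j(t)=E[t\wedge\Xi_j]$. This function is concave, and it is strictly increasing up to $\bar\xi_j$. Its inverse $q_j(y_j)=\min\{t:m_j(t)=y_j\}$ is therefore continuous, convex, and increasing on the half-line $\mathcal Y_j=m_j(\mathbb R)$. Put $\mathcal Y=\prod_j\mathcal Y_j$ and

$$G(y)=E[f(q(y)\wedge\Xi)],\qquad y\in\mathcal Y.$$

Replacing $u$ by $q(m(u))=u\wedge\bar\xi$ leaves $u\wedge\Xi$ unchanged and does not increase $l$. Hence (1) has the same optimal value as

$$\inf_{y\in\mathcal Y}\ l(q(y))+G(y),\tag{2}$$

and $q$ maps minimizers of (2) to minimizers of (1). The term $l(q(y))$ is convex. The issue is the convexity of $G$.

We describe dependence by sets $V=(V_1,\dots,V_n)$. Each $V_j\subseteq\mathbb R^{n-1}$ has coordinates indexed by $i\ne j$. It is either a closed box containing the origin, possibly unbounded, or a closed Euclidean ball centered at the origin.

**Definition 1.** The vector $\Xi$ has *tail shifts in $V$* if, for every $j$ and all $s<t<\bar\xi_j$, there is a coupling of $X\sim(\Xi_{-j}\mid\Xi_j>s)$ and $X'\sim(\Xi_{-j}\mid\Xi_j>t)$ such that $X'-X\in(t-s)V_j$ almost surely.

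**Lemma 1.** *The vector $\Xi$ has tail shifts in $V$ in each of the following cases.*

(a) *The components are independent and $V_j=\{0\}$.*

(b) *The components are positively dependent¹ and $V_j=\mathbb R^{n-1}_+$.*

(c) *$\Xi$ is Gaussian with covariance $\Sigma$, $\Sigma_{jj}>0$, and $V_j$ contains $(\Sigma_{ij}/\Sigma_{jj})_{i\ne j}$.*

(d) *$\Xi=b+AX$, where the components of $X$ are independent with log-concave densities, and $V_j$ contains $(a_{ik}/a_{jk})_{i\ne j}$ whenever $a_{jk}\ne0$.*

All proofs are in the appendix. Part (d) is a signed, quantitative version of Lemma 1 of Chen and Gao (2019) for continuous factors. Like that lemma, it rests on Efron (1965).

**Definition 2.** The function $f$ is *$V$-compatible* if, for every nonempty $S\subseteq\{1,\dots,n\}$ and every choice of $w^j\in V_j$, $j\in S$,

$$(\nabla^2 f)_{SS}+\operatorname{diag}\Big(\sum_{i\notin S}w^j_i f_{ij}\Big)_{j\in S}\succeq0.\tag{3}$$

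Taking $S=\{1,\dots,n\}$ shows that a compatible function is convex.

**Theorem 1.** *Suppose that* Assumption 1 *holds.*

(i) *If $\Xi$ has tail shifts in $V$ and $f$ is $V$-compatible, then $G$ is convex. Problem* (2) *is then an $n$-dimensional convex program equivalent to* (1).

(ii) *Suppose that the origin is interior to every $V_j$. If $G$ is convex for every $\Xi$ that has tail shifts in $V$ and finite moments of all orders, then $f$ is $V$-compatible.*

For $V_j=\{0\}$, compatibility is convexity. For $V_j=\mathbb R^{n-1}_+$, it is convexity together with supermodularity. Part (i) thus gives a convex reformulation under each of the two dependence hypotheses of Chen and Gao. When the $V_j$ are bounded, it restricts neither the signs of the correlations nor the signs of the cross partials.

To interpret (3), let $S$ be the set of orders that are filled completely. The marginal cost of expected delivery from source $j$ is $E[f_j(u\wedge\Xi)\mid\Xi_j>u_j]$. Raising the orders affects it in two ways. Deliveries in $S$ grow, which produces the first term of (3). The conditioning event also changes and shifts the other capacities. That shift affects only the deliveries outside $S$, which produces the second term.

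**Remark 1.** Constraints $Bu\le d$ with $B\ge0$ can be included in $l$. Lower bounds $u\ge\underline u$, with $\underline u_j<\bar\xi_j$, become $y\ge m(\underline u)$. The proof of part (i) uses Definition 1 only at thresholds taken by feasible decisions, so with these bounds it is needed only for $s\ge\underline u_j$.

As an example, take $l=0$ and the cost used by Chen and Gao,

$$f(x)=2x_1^2+2x_1x_2+2x_2^2-8x_1-2x_2.$$

Let $\Xi=(U,3-U)$ with $U$ uniform on $[0,2]$, so that the capacities are perfectly negatively correlated. The tail shifts lie in $[-1,1]$ by Lemma 1(d), and (3) holds. Thus $G$ is convex. Its gradient vanishes at the point corresponding to $u=(2,0)$, so the optimal value is $-16/3$. The transformed problem of Chen and Gao is not exact here, because it admits $v_1=\xi_1$ and $v_2=(\xi_2-2)/2$, with value $-11/2$. Their own example has a two-point distribution whose conditional laws jump, and it belongs to no class with bounded $V_j$.

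### Hardness When Convexity Fails

Failure of one transformation does not by itself exclude another. The next result applies to every algorithm.

Call a class of instances *hard* if, for some $\gamma>0$, it is NP-hard to estimate the optimal value within $\gamma n$ on a subclass of the following form. The function $l$ is zero, $\Xi$ consists of independent copies of one fixed random vector, and $f$ is a strictly convex quadratic with coefficients in a fixed finite set of rationals.

**Theorem 2.** *Let $H^0$ be a rational positive definite $k\times k$ matrix, and let $\Xi^0$ have finite second moments. Suppose that $G$ is not convex for the cost $x^\top H^0x/2$ and the vector $\Xi^0$. Then, for every $\varepsilon_0>0$, the following class is hard: $\Xi$ consists of independent copies of $\Xi^0$, and*

$$\nabla^2f=\operatorname{diag}(H^0,\dots,H^0)+\Delta,$$

*where $\Delta$ is symmetric and entrywise nonnegative, with zero diagonal and row sums at most $\varepsilon_0$.*

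### Two Sharp Thresholds

**Theorem 3.** *Suppose that* Assumption 1 *holds, and fix $\theta>0$.*

(i) *Fix $0<\rho\le1$. Consider the instances in which $\Xi$ has tail shifts in the cubes $[-\theta,\theta]^{n-1}$ and $\sum_{i\ne j}|f_{ij}|\le\rho f_{jj}$ for all $j$. If $\theta\rho\le1$, then $G$ is convex. If $\theta\rho>1$, the class is hard, even for Gaussian $\Xi$. It remains hard if we also require that $f$ be supermodular, or if we require instead that $\Xi$ be positively dependent.*

(ii) *Fix $0<\mu<L$. Consider the instances in which $\Xi$ has tail shifts in Euclidean balls of radius $\theta$ and $\mu I\preceq\nabla^2f\preceq LI$. If $\theta(L-\mu)\le2\mu$, then $G$ is convex, even if the couplings satisfy only $E\|X'-X\|\le\theta(t-s)$. If $\theta(L-\mu)>2\mu$, the class is hard.*

Neither threshold depends on $n$. Unless P = NP, no reformulation solvable in polynomial time covers either class beyond its threshold. Part (i) also shows that neither supermodularity nor positive dependence can simply be deleted from the theorem of Chen and Gao.

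We call $f$ *diagonally dominant* if it satisfies the inequality in part (i) with $\rho=1$. Up to scaling, these are exactly the costs that tolerate arbitrary Gaussian correlation.

**Corollary 1.** *Let $f$ be continuous with polynomial growth, and fix $\sigma_1,\dots,\sigma_n>0$. The function $G$ is convex for every Gaussian $\Xi$ with standard deviations proportional to $(\sigma_1,\dots,\sigma_n)$ if and only if*

$$\sum_{i\ne j}\sigma_i|f_{ij}|\le\sigma_jf_{jj}\quad\text{for all }j.$$

## 3. An Application: Pooling and Assembly with Correlated Supply Capacities

A firm orders quantities $u\ge0$ of $n$ items and receives $x=u\wedge K$, where $K$ is the vector of supply capacities. It pays $c_o^\top u$ for what it orders, with $c_o\ge0$, and $c_e^\top x$ for what it receives. Orders must satisfy resource constraints $Bu\le d$ with $B\ge0$.

A demand scenario $\omega$, independent of $K$, is then observed. It divides the items into groups $g$ and assigns each group an integrable demand $D_g$. A *pool* contains one item or two interchangeable items. A *kit* contains any number of items, and each unit of its demand needs one unit of each. The grouping may vary with the scenario. With fixed rates $h_g,b_g\ge0$ and $\phi_g(z)=h_gz^++b_g(-z)^+$, the recourse cost is

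$$Q(x,\omega)=\sum_{\text{pools }g}\phi_g\Big(\sum_{i\in g}x_i-D_g\Big)+\sum_{\text{kits }g}b_g\Big(D_g-\min_{i\in g}x_i\Big)^+.$$

The firm solves

$$\inf_{u\ge0,\ Bu\le d}\ c_o^\top u+E[f(u\wedge K)],\qquad f(x)=c_e^\top x+E[Q(x,\omega)].\tag{4}$$

Pools contribute supermodular terms and kits contribute submodular terms, so in general $f$ has neither property.

**Theorem 4.** *Let $K=Z\vee0$, with $\Pr(Z_j>0)>0$ for all $j$. Suppose that one of the following holds.*

(a) *$Z$ is Gaussian with positive variances and $|\Sigma_{ij}|\le\Sigma_{jj}$ for all $i,j$.*

(b) *$Z=b+AX$, where $A$ has entries in $\{-1,0,1\}$ and the components of $X$ are independent with log-concave densities.*

*Then, with $q$, $\mathcal Y$, and $G$ defined from $K$, problem* (4) *is equivalent to the convex program*

$$\inf\ \{c_o^\top q(y)+G(y):\ Bq(y)\le d,\ y\ge0,\ y\in\mathcal Y\}.$$

Case (a) includes every correlation matrix when the variances are equal. Case (b) includes common shocks, which create positive dependence, together with random transfers of capacity between suppliers, which create negative dependence.

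## Endnote

¹ As in Chen and Gao (2019), this means that for every $j$ the law of $\Xi_{-j}$ given $\Xi_j=t$ is stochastically increasing in $t$.

## Appendix. Proofs of Lemmas and Theorems

We first record two standard facts about log-concave densities.

**(F1)** If $Z$ has a log-concave density and $s<t<\operatorname{ess\,sup}Z$, the quantile coupling of $(Z\mid Z>s)$ and $(Z\mid Z>t)$ has a difference in $[0,t-s]$. Indeed, $(Z\mid Z>t)$ is stochastically increasing in $t$, while $(Z-t\mid Z>t)$ is stochastically decreasing because the survival function is log-concave.

**(F2)** Let $Y_1,\dots,Y_k$ be independent with log-concave densities, and let $Z$ be their sum. The conditional laws of $Y$ given $Z=z$ can be realized on one probability space, measurably in $z$, so that every component is increasing in $z$.

For two summands, Efron (1965) proves that each is stochastically increasing in the sum. Take $Y_1$ to be its conditional $U$-quantile, with $U$ uniform. Then $z-Y_1$ is the conditional $(1-U)$-quantile of $Y_2$, and both increase in $z$. For more summands, split $Z=Y_1+(Y_2+\dots+Y_k)$ and recurse, using the fact that convolution preserves log-concavity. Under this coupling, a change from $z$ to $z'$ changes $Y$ by $(z'-z)\pi$ for a random probability vector $\pi$.

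**Proof of Lemma 1.** Part (a) is immediate.

For (b), let $h$ be bounded and increasing. Then $E[h(\Xi_{-j})\mid\Xi_j]$ is an increasing function of $\Xi_j$, so $E[h(\Xi_{-j})\mid\Xi_j>t]$ increases in $t$. Stochastically ordered laws admit an almost surely ordered coupling (Strassen 1965).

For (c), write $\Xi_i=(\Sigma_{ij}/\Sigma_{jj})\Xi_j+N_i$ with $N$ independent of $\Xi_j$. Keep $N$ fixed and couple $\Xi_j$ by (F1).

For (d), there is nothing to prove if row $j$ of $A$ is zero. Otherwise, couple $\Xi_j$ by (F1), apply (F2) to the variables $a_{jk}X_k$ with $a_{jk}\ne0$, and keep the other factors fixed. Component $i$ moves by $\alpha(t-s)\sum_k\pi_ka_{ik}/a_{jk}$, where $\alpha\in[0,1]$. In (c) and (d), the conclusion follows because $V_j$ is convex and contains the origin. ∎

**Proof of Theorem 1(i).** Along smoothings whose kernels shrink to the origin, the corresponding functions $G$ converge pointwise by dominated convergence. We may therefore assume that $f$ is smooth and that its first two derivatives are bounded by $C(1+\|x\|^\nu)$. For $t<\bar\xi_j$, define

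$$\Gamma_j(u,t)=E[f_j(u_j,u_{-j}\wedge\Xi_{-j})\mid\Xi_j>t].$$

*Step 1: The effect of changing the threshold.* If $V_j$ is a ball, let $B_j=V_j$. If it is a box, obtain $B_j$ by replacing each infinite endpoint with $0$. Let $c$ bound the norms of the elements of all the $B_j$. For $S\ni j$, set

$$r_j(x,S)=\max_{w\in B_j}\Big(-\sum_{i\notin S}w_if_{ij}(x)\Big).$$

This function is nonnegative and continuous in $x$. By (3),

$$(\nabla^2f(x))_{SS}-\operatorname{diag}(r_j(x,S))_{j\in S}\succeq0.\tag{A.1}$$

For $\xi\in\mathbb R^{n-1}$, define

$$R_j(u,\xi)=r_j\big((u_j,u_{-j}\wedge\xi),\ \{j\}\cup\{i\ne j:\xi_i>u_i\}\big).$$

Let $R_j^\delta(u,\xi)$ be the supremum of $R_j(u',\xi')$ over $\|u'-u\|+\|\xi'-\xi\|<\delta$. It is lower semicontinuous, hence measurable. For bounded $u$ and $\delta$, it is at most $C(1+\|\xi\|^\nu)$. If $\xi_i\ne u_i$ for all $i\ne j$, it decreases to $R_j(u,\xi)$ as $\delta\downarrow0$.

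We claim that, whenever $s<t<\bar\xi_j$ and $\|u'-u\|+c(t-s)<\delta$,

$$\Gamma_j(u',t)-\Gamma_j(u',s)\ge-(t-s)\,E[R_j^\delta(u,\Xi_{-j})\mid\Xi_j>s].\tag{A.2}$$

Put $g(\xi)=f_j(u'_j,u'_{-j}\wedge\xi)$. Take the coupling $(X,X')$ of Definition 1, and let $X''-X$ be the projection of $X'-X$ onto $(t-s)B_j$.

If $X'_i>X''_i$, then side $i$ of $V_j$ is unbounded above. In that case (3) with $S=\{j\}$ forces $f_{ij}\ge0$ everywhere. Likewise, $X'_i<X''_i$ implies $f_{ij}\le0$ everywhere. Hence $g(X')\ge g(X'')$.

On the segment $\xi(\lambda)=X+\lambda(X''-X)$, $0\le\lambda\le1$, the function $g$ is Lipschitz. For almost every $\lambda$, its derivative is

$$\sum_{i\ne j:\ \xi_i(\lambda)\le u'_i}f_{ij}(u'_j,u'_{-j}\wedge\xi(\lambda))\,(X''_i-X_i)\ \ge\ -(t-s)R_j(u',\xi(\lambda))\ \ge\ -(t-s)R^\delta_j(u,X).$$

Integrating over $\lambda$ and taking expectations proves (A.2).

*Step 2: The derivative along a segment.* The function $G$ is continuous. It therefore suffices to prove convexity on segments $y+\tau d$, $0\le\tau\le1$, that lie in the interior of $\mathcal Y$ and have every $d_j\ne0$.

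Let $u(\tau)=q(y+\tau d)$. Each $u_j(\tau)$ is strictly monotone and Lipschitz, and $p_j(u_j(\tau))$ is bounded away from zero. Call $\tau$ *regular* if no $u_j(\tau)$ is an atom of $\Xi_j$. All but countably many $\tau$ are regular, and at those points

$$z_j:=\frac{du_j}{d\tau}=\frac{d_j}{p_j(u_j(\tau))}.$$

The function $G(y+\tau d)$ is Lipschitz in $\tau$. By dominated convergence, its derivative at regular points is

$$\psi(\tau)=\sum_jd_j\,\Gamma_j(u(\tau),u_j(\tau)).$$

This formula defines $\psi$ for every $\tau$. It remains to show that $\psi$ is increasing.

*Step 3: Monotonicity.* For $h>0$, write $u=u(\tau)$ and $u^h=u(\tau+h)$. Then $\psi(\tau+h)-\psi(\tau)=I_1+I_2$, where

$$I_1=\sum_jd_j[\Gamma_j(u^h,u_j)-\Gamma_j(u,u_j)],\qquad I_2=\sum_jd_j[\Gamma_j(u^h,u^h_j)-\Gamma_j(u^h,u_j)].$$

The derivative bounds give $|I_1|\le Ch$. The sign of $u_j^h-u_j$ is that of $d_j$, so (A.2) with a large fixed $\delta$ gives $I_2\ge-Ch$. Both bounds are uniform in $\tau$. Thus $\psi(\tau)+C'\tau$ is increasing for some constant $C'$.

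Now let $\tau$ be regular, and let $S=\{i:\Xi_i>u_i\}$. Differentiation under the expectation gives

$$\lim_{h\downarrow0}\frac{I_1}{h}=E\Big[\sum_{i,j\in S}z_iz_jf_{ij}(u\wedge\Xi)\Big].$$

For $I_2$, apply (A.2) with $s=\min(u_j,u_j^h)$ and $t=\max(u_j,u_j^h)$. Let $h\downarrow0$ and then $\delta\downarrow0$. Because no $u_i$ is an atom and $d_jz_j=p_j(u_j)z_j^2$, dominated convergence gives

$$\liminf_{h\downarrow0}\frac{I_2}{h}\ge-E\Big[\sum_{j\in S}z_j^2\,r_j(u\wedge\Xi,S)\Big].$$

By (A.1), the two right-hand sides have a nonnegative sum. Hence $\psi'\ge0$ almost everywhere. The increments of the increasing function $\psi(\tau)+C'\tau$ are at least the integrals of its derivative, so $\psi$ is increasing. ∎

The converse results use two further lemmas.

**Lemma A.1.** *Let $\mathcal C$ be a family of random vectors with finite moments of all orders, closed under $\Xi\mapsto x+\varepsilon\Xi$ for $x\in\mathbb R^n$ and $\varepsilon>0$. Suppose that $G$ is convex for the cost $f$ and every $\Xi\in\mathcal C$. Let $H$ be the Hessian of a smoothing of $f$ at some point. Then $G$ is convex for the cost $x^\top Hx/2$ and every $\Xi\in\mathcal C$.*

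**Proof.** The function $G$ for the cost $f(x+\varepsilon\,\cdot)$ and the vector $\Xi$ is obtained from the one for $f$ and $x+\varepsilon\Xi$ by the substitution $y\mapsto x+\varepsilon y$. It is therefore convex. Averaging over $x$ gives the same conclusion for $\varphi(x_0+\varepsilon\,\cdot)$, where $\varphi$ is any smoothing of $f$.

Subtracting an affine function from the cost changes $G$ by an affine function. Thus $G$ is convex for the cost

$$z\mapsto\varepsilon^{-2}\big[\varphi(x_0+\varepsilon z)-\varphi(x_0)-\varepsilon\nabla\varphi(x_0)^\top z\big].$$

For $\varepsilon\le1$, these costs are bounded by $C(1+\|z\|^{\max(\nu,2)})$. They converge to $z^\top\nabla^2\varphi(x_0)z/2$, and dominated convergence finishes the proof. ∎

**Lemma A.2.** *Let $f(x)=x^\top Hx/2$ with $H$ symmetric, and let $\Xi$ have finite second moments. Suppose that the $\Xi_j$, $j\in S$, are independent and have densities, and that*

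$$\Xi_i=\sum_{j\in S}w^j_i\Xi_j+N_i\qquad(i\notin S),$$

*with $N$ independent of $\Xi_S$. Put $c_j=\sum_{i\notin S}w_i^jH_{ij}$ and $e_j(t)=E[\Xi_j\mid\Xi_j>t]$. If $G$ is convex, then the map with components*

$$H_{jj}q_j(y_j)+c_je_j(q_j(y_j))+\sum_{k\in S\setminus\{j\}}H_{jk}y_k,\qquad j\in S,\tag{A.3}$$

*is the gradient of a convex function on the interior of $\prod_{j\in S}\mathcal Y_j$. In particular, if $G$ is convex, $S=\{j\}$, $\Xi_j$ is Gaussian, and $c_j\le0$, then $H_{jj}+c_j\ge0$.*

**Proof.** Let $u_i\to\infty$ for $i\notin S$. The limit $E[f(q_S(y_S)\wedge\Xi_S,\Xi_{S^c})]$ is convex in $y_S$. Its $j$th partial derivative is $E[f_j(u_S\wedge\Xi_S,\Xi_{S^c})\mid\Xi_j>u_j]$, where $u_S=q_S(y_S)$. By independence, this equals (A.3) up to an additive constant.

In the last case, $H_{jj}t+c_je_j(t)$ is increasing in $t$. It is at most $(H_{jj}+c_j)t$, because $e_j(t)\ge t$. Letting $t\to\infty$ rules out $H_{jj}+c_j<0$. ∎

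**Proof of Theorem 1(ii).** Suppose that (3) fails for a Hessian $H$ of a smoothing, a set $S$, and vectors $w^j\in V_j$. We may set $w_i^j=0$ for $i\in S$. Doing so keeps $w^j$ in $V_j$ and does not change (3). The class in Definition 1 is closed under translations and common positive scalings. By Lemma A.1, it suffices to find one admissible $\Xi$ for which $G$ is not convex under the cost $x^\top Hx/2$.

Let $T_j$, $j\in S$, have density proportional to $e^{-t}$ on $[0,M]$. Let $N_i$, $i\notin S$, be standard logistic, with all these variables independent. Define

$$\Xi_j=T_j\quad(j\in S),\qquad \Xi_i=\sum_{j\in S}w_i^jT_j+\Lambda N_i\quad(i\notin S).$$

All moments are finite. We choose $M$ first and $\Lambda$ afterward.

*Nonconvexity.* The Jacobian of (A.3) has off-diagonal entries $H_{jk}$ and diagonal entries $(H_{jj}+c_je_j'(u_j))/p_j(u_j)$. As $u_j\downarrow0$, we have $p_j(u_j)\to1$ and

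$$e'_j(u_j)\to\frac{E[T_j]}{1-e^{-M}}.$$

The last expression tends to $1$ as $M\to\infty$. For large $M$ and small positive $u_S$, the Jacobian is therefore close to $H_{SS}+\operatorname{diag}(c_j)$, which is not positive semidefinite. Fix such an $M$. By Lemma A.2, $G$ is not convex, whatever the value of $\Lambda$.

*Tail shifts for $j\in S$.* Couple $T_j$ by (F1) and keep all the other $T_k$ and $N_i$ fixed. The shift is $\alpha(t-s)w^j$ with $\alpha\in[0,1]$, so it lies in $(t-s)V_j$.

*Tail shifts for $i\notin S$.* Let $Z=\sum_jw_i^jT_j$. If all its coefficients vanish, then $\Xi_i$ is independent of the other components and no shift is needed. Otherwise, $Z$ has a log-concave density on an interval of finite length $\ell$.

Conditioning on $\Xi_i>t$ multiplies this density by a factor proportional to

$$a_t(z)=\big(1+e^{(t-z)/\Lambda}\big)^{-1}.$$

It changes neither the law of $T$ given $Z$ nor the independent variables $N_k$, $k\ne i$. Let $F_t$ and $\varphi_t$ be the resulting distribution function and density of $Z$. Since $\partial_t\log a_t\in(-1/\Lambda,0)$,

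$$|\partial_tF_t(z)|=\big|\operatorname{Cov}_t\big(1_{\{Z\le z\}},\partial_t\log a_t(Z)\big)\big|\le\frac{F_t(z)(1-F_t(z))}{\Lambda}\le\frac{\ell\,\varphi_t(z)}{\Lambda}.$$

The last inequality holds because $\varphi_t$ is log-concave, hence unimodal, so that $\min(F_t,1-F_t)\le\ell\varphi_t$. By implicit differentiation, every quantile of $F_t$ is $(\ell/\Lambda)$-Lipschitz in $t$.

Couple the values of $Z$ by quantiles, and apply (F2) to the nonzero summands $w_i^jT_j$. Keep the other $T_j$ and the $N_k$, $k\ne i$, fixed. Each $T_j$ with $w_i^j\ne0$ moves by at most $\ell(t-s)/(\Lambda|w_i^j|)$. Thus $\Xi_{-i}$ moves by at most $C(t-s)/\Lambda$, with $C$ independent of $s$, $t$, and $\Lambda$. Because the origin is interior to $V_i$, this shift lies in $(t-s)V_i$ once $\Lambda$ is large. ∎

**Proof of Theorem 2.** We use the following result of Berman and Karpinski (1999). There is $\eta>0$ such that it is NP-hard to estimate, within $\eta N$, the maximum cut of an $N$-vertex graph of degree at most three. All constants below are independent of the graph.

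Let $f^0(x)=x^\top H^0x/2$, and let $G$ correspond to $f^0$ and $\Xi^0$. Extend $G$ continuously to the closure $\bar{\mathcal Y}$ by allowing $u_j=+\infty$. Jensen's inequality gives $G\ge f^0$, so $G$ grows at least quadratically.

*Step 1: A linear tilt with two minimizers.* Let $\check G$ be the greatest convex minorant of $G$ on $\bar{\mathcal Y}$. Since $G$ is continuous and not convex, $\check G(y^0)<G(y^0)$ at some interior point $y^0$. Choose $c\in\partial\check G(y^0)$, and put

$$c_0=\check G(y^0)-c^\top y^0,\qquad W(y)=G(y)-c^\top y-c_0\ge0.$$

We have $\inf W=0$, since otherwise an affine minorant of $G$ would exceed $\check G$ at $y^0$. Hence $\mathcal M=\{W=0\}$ is nonempty and compact.

Suppose that $\mathcal M=\{y^*\}$. For each $\zeta>0$, continuity and quadratic growth give $\delta>0$ such that $W(y)\ge\delta(\|y-y^*\|-\zeta)$ for all $y$. The right-hand side is convex, so it also bounds $\check G(y)-c^\top y-c_0$ from below. At $y^0$ this gives $\|y^0-y^*\|\le\zeta$. Thus $y^0=y^*$, contradicting $W(y^0)>0$.

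Some coordinate $\iota$ is therefore nonconstant on $\mathcal M$. Let $\sigma(y)$ be the increasing affine function of $y_\iota$ whose minimum and maximum on $\mathcal M$ are $-1$ and $1$. On the set $\{\sigma^2\ge1+\eta\}$, the ratio $W/\sigma^2$ is bounded away from zero, again by continuity and quadratic growth. Hence, for all sufficiently small $\varepsilon>0$,

$$W(y)\ge\tfrac32\varepsilon\big[(\sigma(y)^2-1)^+-\eta\big]\quad\text{on }\bar{\mathcal Y}.\tag{A.4}$$

*Step 2: The reduction.* Given a graph with edge set $\mathcal E$, assign an independent copy of $\Xi^0$ to each vertex $a$. Define

$$f(x)=\sum_a\big[f^0(x^a)-c^\top x^a-c_0\big]+\varepsilon\sum_{ab\in\mathcal E}\sigma(x^a)\sigma(x^b).$$

Choose $\varepsilon$ so that the coefficient of $x^a_\iota x^b_\iota$ is rational. Take it small enough that (A.4) holds, that the Hessian has the required form, and that its eigenvalues are at least $\lambda_{\min}(H^0)/2$.

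By independence, with $\sigma_a=\sigma(y^a)$, the objective is

$$\Phi(y)=\sum_aW(y^a)+\varepsilon\sum_{ab\in\mathcal E}\sigma_a\sigma_b.$$

Let $\Theta=|\mathcal E|-2\,\mathrm{maxcut}$. This is the minimum of $\sum_{ab}s_as_b$ over $\{-1,1\}^N$ and, by multilinearity, over $[-1,1]^N$. Choosing each $y^a\in\mathcal M$ with $\sigma_a=\pm1$ shows that $\min\Phi\le\varepsilon\Theta$.

For a lower bound, let $\hat\sigma_a$ be the projection of $\sigma_a$ onto $[-1,1]$, and let $e_a=(|\sigma_a|-1)^+$. Then

$$\sigma_a\sigma_b\ge\hat\sigma_a\hat\sigma_b-e_a-e_b-e_ae_b\ge\hat\sigma_a\hat\sigma_b-\tfrac12(\sigma_a^2-1)^+-\tfrac12(\sigma_b^2-1)^+.$$

Sum over the edges, and use the degree bound and (A.4). This yields

$$\varepsilon\big(\Theta-\tfrac32\eta N\big)\le\min\Phi\le\varepsilon\Theta.\tag{A.5}$$

*Step 3: Rational coefficients.* The linear coefficients in block $a$ depend only on the degree of $a$. Replace them by fixed rationals within distance $\zeta\le1$. Before and after this replacement, Jensen's inequality bounds the objective below by

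$$\tfrac14\lambda_{\min}(H^0)\|y\|^2-C\sqrt N\|y\|-CN.$$

At a point whose blocks all equal one fixed vector, the objective is at most $CN$. All minimizers therefore have norm $O(\sqrt N)$, and the replacement changes the optimal value by $O(\zeta N)$.

The constant term of $f$ is a fixed linear combination of $N$ and $|\mathcal E|$. We delete it from the instance and add back a rational approximation with error $O(\zeta N)$. For small $\zeta$ and $\gamma$, an estimate within $\gamma n=\gamma kN$ of the new optimal value determines $\min\Phi$ within $\varepsilon\eta N/2$. By (A.5), it determines the maximum cut within $\eta N$. ∎

**Proof of Theorem 3.** Write $H$ for the Hessian of a smoothing of $f$ at any point.

(i) If $\theta\rho\le1$, then $\max(1,\theta)\rho\le1$, and so

$$H_{jj}+\sum_{i\notin S}w_i^jH_{ij}\ \ge\ H_{jj}-\theta\sum_{i\notin S}|H_{ij}|\ \ge\sum_{i\in S\setminus\{j\}}|H_{ij}|.$$

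The matrix in (3) is symmetric and diagonally dominant with nonnegative diagonal. It is positive semidefinite, and Theorem 1(i) applies.

If $\theta\rho>1$, choose rationals $h$ and $\beta$ of opposite signs with $|h|<\rho$, $|\beta|\le\theta$, and $|h\beta|>1$. With $Z_1,Z_2$ independent standard normal variables, take

$$H^0=\begin{pmatrix}1&h\\h&1\end{pmatrix},\qquad \Xi^0=(Z_1,\ \beta Z_1+Z_2).$$

The two regression coefficients are $\beta$ and $\beta/(1+\beta^2)$. Both lie in $[-\theta,\theta]$, because $\theta>1$. By Lemma 1(c), any vector of independent copies of $\Xi^0$ has the required tail shifts. Since $1+h\beta<0$, Lemma A.2 shows that $G$ is not convex.

Apply Theorem 2 with $\varepsilon_0=\rho-|h|$. If $h>0$, all the resulting costs are supermodular. If $h<0$, then $\beta>0$ and $\Xi$ is positively dependent.

(ii) The matrix $H-\tfrac12(L+\mu)I$ has operator norm at most $(L-\mu)/2$. Hence $\|(H_{ij})_{i\ne j}\|\le(L-\mu)/2$ for each $j$. If $\theta(L-\mu)\le2\mu$, the diagonal correction in (3) is at least $-\mu I$, and Theorem 1(i) applies.

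Suppose now that only $E\|X'-X\|\le\theta(t-s)$ holds. The function $g$ in Step 1 of the proof of Theorem 1(i) is $(L-\mu)/2$-Lipschitz. Thus (A.2) holds with right-hand side $-\mu(t-s)$. Steps 2 and 3 then apply with $r_j$ replaced by $\mu$, because $H_{SS}-\mu I\succeq0$.

If $\theta(L-\mu)>2\mu$, choose rationals $\mu<\mu'<L'<L$ and an integer $k$ such that

$$\theta(L'-\mu')(1-1/k)>2\mu'.$$

Let $\Pi=I_k-\mathbf 1\mathbf 1^\top/k$, and define

$$P=\frac12\begin{pmatrix}\Pi&\Pi\\\Pi&\Pi\end{pmatrix},\qquad H^0=\mu'I_{2k}+(L'-\mu')P.$$

The matrix $P$ is an orthogonal projection, so the eigenvalues of $H^0$ lie in $\{\mu',L'\}$. Take $S=\{1,\dots,k\}$. Let $w^j$ equal $-\theta$ in coordinate $k+j$ and zero elsewhere. Since $\Pi\mathbf 1=0$, the quadratic form of the matrix in (3) at $\mathbf 1$ is

$$k\big[\mu'-\tfrac12\theta(L'-\mu')(1-1/k)\big]<0.$$

Theorem 1(ii) supplies a vector $\Xi^0$ with tail shifts in the balls of radius $\theta$ for which $G$ is not convex. Independent copies have the same shift bound, because conditioning affects only one copy. Apply Theorem 2 with $\varepsilon_0=\min(\mu'-\mu,L-L')$. The perturbation has operator norm at most $\varepsilon_0$, so the resulting Hessians have eigenvalues in $[\mu,L]$. ∎

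**Proof of Corollary 1.** Rescaling the coordinates reduces the statement to $\sigma_1=\dots=\sigma_n=1$. With equal variances, $|\Sigma_{ij}|\le\Sigma_{jj}$. Sufficiency follows from Lemma 1(c) and Theorem 3(i).

For necessity, Lemma A.1 reduces the statement to a quadratic cost with Hessian $H$. Fix $j$ and $0<\beta<1$, and choose signs $s_i$ with $s_iH_{ij}=-|H_{ij}|$. Let $\Xi_j$ and the $N_i$ be independent standard normal variables, and put

$$\Xi_i=\beta s_i\Xi_j+\sqrt{1-\beta^2}\,N_i\qquad(i\ne j).$$

Lemma A.2 gives $H_{jj}\ge\beta\sum_{i\ne j}|H_{ij}|$. Let $\beta\uparrow1$. ∎

**Proof of Theorem 4.** The function $f$ is Lipschitz and $K$ is integrable, so (A1.a) holds. Diagonal dominance is preserved by nonnegative sums, expectations, and locally uniform limits. It is therefore enough to check each term of $Q$.

A convex function of $x_i$ or of $x_i+x_j$ is diagonally dominant. The kit term $(D_g-\min_{i\in g}x_i)^+$ is the uniform limit, as $\varepsilon\downarrow0$, of

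$$\varepsilon\log\Big(1+\sum_{i\in g}e^{(D_g-x_i)/\varepsilon}\Big).$$

The Hessian of this function is $(\operatorname{diag}(\pi)-\pi\pi^\top)/\varepsilon$ for a vector $\pi\ge0$ with $\sum_i\pi_i<1$. It is diagonally dominant because $\pi_j(1-\pi_j)\ge\pi_j\sum_{i\ne j}\pi_i$. As in the proof of Theorem 3(i), $f$ is compatible with the cubes $[-1,1]^{n-1}$.

By Lemma 1(c) or (d), $Z$ has tail shifts in these cubes. For $s\ge0$, the events $\{K_j>s\}$ and $\{Z_j>s\}$ coincide, and taking positive parts does not increase any coordinate difference in absolute value. Thus $K$ satisfies Definition 1 for $s\ge0$. Since $m(0)=0$, Theorem 1(i) and Remark 1 give the result. ∎
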